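\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\ind}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\renewcommand{\P}{\mathds{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\done}{\hfill$\square$}

\title{Binacox at a cut-point: Poisson--Dirichlet fragmentation and oracle localization in the high-dimensional Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

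\begin{document}
\maketitle

\begin{abstract}
The \textit{binacox} estimates the cut-points of a Cox model by the jumps of a total-variation penalized fit, and it often returns several jumps where the truth has one. We determine the law of this cluster for the finest binarization, with censoring and a large number of correlated features. Apart from its smallest, outermost jumps, the cluster coincides with high probability with the vertex set of the concave majorant of an exponential random walk. Under the standard tuning, each true cut-point produces a cluster of about $\log n$ estimated ones, with Gaussian fluctuations. A small true jump is broken into pieces whose relative sizes follow the Poisson--Dirichlet law with parameter $2$, whatever the design, censoring and baseline hazard. The extra jumps are also informative. One explicit member of the cluster splits the observed failures exactly as the oracle maximum likelihood estimator does, and two others determine a valid confidence interval for the cut-point, without refitting or resampling.\\

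\emph{Keywords.} Concave majorant; Cox model; Cut-point; Feature binarization; Poisson--Dirichlet distribution; Survival analysis; Total variation
\end{abstract}

\section{Introduction}

A threshold on a biomarker is most useful when it comes as one number with a known precision. The binacox of \citet{bussy} searches for such thresholds in many features at once. It bins each feature, fits a Cox model with the binarsity penalty \citep{alaya}, and reports the places where the coefficients jump. Its authors noticed that a true cut-point tends to produce several jumps, and added a de-noising rule that keeps the largest of adjacent ones. Their theorems bound errors in prediction and in the coefficients, and do not describe the estimated cut-points.

We ask what this cluster of jumps is. How many jumps does it contain, how large are they, and is anything lost by discarding them?

\paragraph{The jumps of total-variation estimators.}
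Most of what is known concerns a one-dimensional signal in additive noise. There, each true change point has an estimated one nearby \citep{harchaoui,lin}, but exact recovery generally fails \citep{rojas,qian}. Filtering the fit removes the distant false jumps \citep{lin,zhang}. Limit laws are recent: \citet{ghoshal} treat the fitted value inside a constant piece, and \citet{ota} treat the one-sided limits of the signal at a prespecified point. These results do not give the law of the estimated jumps. It has long been known that the fit can behave locally like an isotonic regression \citep{mammen}, and \citet{anevski} obtained pointwise limits for isotonic estimators at a discontinuity.

\paragraph{Cut-points in survival analysis.}
For a Cox model with one threshold and a fixed number of covariates, the non-convex partial likelihood estimator converges at rate $1/n$ to a non-pivotal limit \citep{pons,kosorok}. Confidence intervals have been built with the $m$-out-of-$n$ bootstrap \citep{deng}. In high-dimensional quantile regression, \citet{lee} obtain an oracle limit law for a single threshold by optimizing explicitly over its location. We know of no limit law for the cut-points of a total-variation penalized Cox model.

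\paragraph{Main contribution.}
Theorem~\ref{thm:exact} identifies the jumps of the binacox near a true cut-point, one by one, with the vertices of the concave majorant of an explicit random walk. It needs no irrepresentable condition and no condition on the signs of the true jumps. We deduce a central limit theorem for the number of jumps (Theorem~\ref{thm:count}) and a Poisson--Dirichlet limit for their sizes (Theorem~\ref{thm:pd}). To our knowledge, neither law has been stated before, even for the one-dimensional fused lasso. Theorem~\ref{thm:inference} then reads an oracle estimator and a confidence interval off the cluster.

Weak convergence of a local process would not suffice for the first two laws, because a small perturbation can split one vertex into several. The proof therefore shows that the vertex set is unchanged by every perturbation that is small in $\ell_2$, including the data-dependent one caused by estimating the baseline hazard and the other features.

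\paragraph{Organization of the paper.}
Section~\ref{sec:model} defines the estimator, Section~\ref{sec:theory} describes the cluster, and Section~\ref{sec:inference} uses it for inference. Section~\ref{sec:conclusion} lists what remains open. The appendices contain all proofs.

\paragraph*{Notation.}
We write $L=\log n$. Everything may depend on $n$ except a constant $B\geq2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $B$, and $n$ is taken large enough. ``W.h.p.''\ means with probability tending to one. For a step function $g$, $\dd g$ is the measure carried by its jumps and $\TV(g)=\int|\dd g|$. For an additive function $f=\sum_kf_k$ we set $\TV(f)=\sum_k\TV(f_k)$.

\section{Model and method}
\label{sec:model}

\subsection{Cox model with cut-points.}
We observe $n$ independent copies $(X_i,Z_i,\Delta_i)$ of $(X,Z,\Delta)$, where $Z=T\wedge C$ and $\Delta=\ind(T\leq C)$. The failure time $T$ and the censoring time $C$ are independent given $X=(X^1,\dots,X^p)$, and $X_{i,k}$ denotes feature $k$ of subject $i$. The features are continuous. Since the method uses only their ranks, we take each $X^k$ uniform on $[0,1]$. The hazard is
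\[
\lambda^\star(t|X)=\lambda_0^\star(t)e^{f^\star(X)},\qquad f^\star(X)=\sum_{k=1}^pf_k^\star(X^k),
\]
where $f_k^\star$ is a left-continuous step function with $K_k^\star$ cut-points and $\int_0^1f_k^\star=0$. Let $\Lambda_0^\star(t)=\int_0^t\lambda_0^\star$ and $\cA=\{k:K_k^\star\geq1\}$. Let $\rho_k(x)$ be the distance from $x$ to the nearest cut-point of feature $k$, with $\rho_k\equiv1$ for $k\notin\cA$.

\subsection{Binarization.}
The negative partial log-likelihood is
\[
\ell_n(f)=-\frac1n\sum_{i=1}^n\Delta_i\Big\{f(X_i)-\log\sum_{i':Z_{i'}\geq Z_i}e^{f(X_{i'})}\Big\}.
\]
It involves only the subjects at risk at the first failure, whom we call \emph{retained}. We use the finest binarization: the right-closed bins of feature $k$ are cut at the values $X_{i,k}$ of the retained subjects, so that each bin contains one of them. This is the end point of the grid refinement in \citet{bussy}, and it has no discretization bias.

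\subsection{Estimation procedure.}
The binacox with equal weights $\gamma$ is any
\begin{equation}
\label{eq:binacox}
\hat f\in\argmin_f\big\{\ell_n(f)+\gamma\TV(f)\big\},
\end{equation}
where $f$ ranges over the additive functions whose components are constant on bins. The estimated cut-points of feature $k$ are the $\widehat K_k$ jump locations of $\hat f_k$. The linear constraint in the binarsity penalty only fixes an additive constant in each component. It does not affect the jumps, and we replace it by $\int_0^1\hat f_k=0$. As in the original implementation, no bound is imposed on the coefficients. Our results hold for every minimizer.

\section{Theoretical guarantees}
\label{sec:theory}

\subsection{Assumptions}
Fix a feature $j$ and one of its cut-points $\mu$, where $f_j^\star$ jumps from $a$ to $b=a+\delta$. We assume $\delta>0$. Otherwise we replace $X^j$ by $1-X^j$, which changes neither the sizes of the fitted jumps nor the retained subjects that they separate. Put
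\[
\cN=\Big[\mu-\frac1{2B},\mu+\frac1{2B}\Big],\qquad \cW=[\mu-L^{-3},\mu+L^{-3}],\qquad \epsilon_n=\sqrt{\frac{\log(np)}n}.
\]
The following assumptions are in force throughout.

\begin{assumption}
\label{as:model}
There is a time $\tau$ with $C\leq\tau$, $\P(C=\tau|X)\geq1/B$ and $1/B\leq\Lambda_0^\star(\tau)\leq B$. Moreover $\sum_kK_k^\star\leq B$, $\TV(f^\star)\leq B$, and each constant piece of each $f_k^\star$ has length at least $1/B$.
\end{assumption}

\begin{assumption}
\label{as:design}
For all bounded $g_1,\dots,g_p$, $\Var\sum_kg_k(X^k)\geq B^{-1}\sum_k\Var g_k(X^k)$.
\end{assumption}

\begin{assumption}
\label{as:local}
On each side of $\mu$ in $\cN$, the law of $(C,(X^k)_{k\in\cA\setminus\{j\}})$ given $X^j=x$ is $B$-Lipschitz in $x$ for the total-variation distance. Moreover $\P(\rho_k(X^k)\leq t\,|X^j=x)\leq Bt$ for $x\in\cN$, $k\in\cA\setminus\{j\}$ and $t>0$.
\end{assumption}

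\begin{assumption}
\label{as:tuning}
The level $\gamma$ is deterministic, and $\gamma\geq c_B\epsilon_n$ for a large enough constant $c_B\geq1$ depending only on $B$. Moreover $\eta:=\gamma L^{12}=o(\delta)$.
\end{assumption}

Assumptions~\ref{as:design} and~\ref{as:local} hold, for $B$ large enough, when $C$ is independent of $X$ and the raw features are Gaussian with a correlation matrix whose smallest eigenvalue is bounded below; see \citet{guo} for the former. This covers the Toeplitz design of \citet{bussy}. Assumption~\ref{as:tuning} includes the order of their theoretical weights. It allows $\log p$ to be a power of $n$, and it allows $\delta$ to be within logarithmic factors of $\epsilon_n$. We have not optimized the powers of $L$.

\subsection{Exact description of the cluster}
List the values of feature $j$ among the \emph{uncensored} subjects as $\dots<x_{-1}<x_0\leq\mu<x_1<\cdots$, and call $[x_m,x_{m+1})$ \emph{gap} $m$. Put
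\[
v_-=e^{-a},\qquad v_+=e^{-b},\qquad D=v_--v_+\asymp\delta.
\]
Let $(\xi_m)_{m\in\mathbb Z}$ be independent standard exponential variables. Let $\zeta\geq0$ be independent of them and stochastically no larger than $\xi_0$. Define a walk on $\mathbb Z$ by $S_0=0$ and
\begin{equation}
\label{eq:walk}
S_m-S_{m-1}=V_m=\begin{cases}v_-\xi_m&\text{if }m<0,\\ v_-\xi_0+v_+\zeta&\text{if }m=0,\\ v_+\xi_m&\text{if }m>0.\end{cases}
\end{equation}
A \emph{face} is a maximal interval on which the least concave majorant of $S$ is linear, and its endpoints are \emph{vertices}. Since $S_m/m\to v_\pm$ and $\limsup(S_m-v_\pm m)=\infty$ as $m\to\pm\infty$, the faces are finite and their slopes lie in $(v_+,v_-)$.

\begin{theorem}
\label{thm:exact}
There is a walk of the form~\eqref{eq:walk}, defined jointly with the data, such that w.h.p.\ the following holds. The function $\hat f_j$ is nondecreasing on $\cW$. For every face $[m,m']$ with slope $s\in[v_++\eta,v_--\eta]$, the gaps $m,\dots,m'$ lie in $\cW$, and $\hat f_j$ has exactly one jump in gap $m$ and one in gap $m'$. Between these two jumps $\hat f_j$ is constant, and
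\[
|e^{-\hat f_j}-s|\leq\gamma L^7.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The design, the censoring and the baseline hazard affect the law of $S$ only through $\zeta$. The penalty $\gamma$ only determines how far from $\mu$ the description extends.

The majorant has an explicit law. The \emph{level} of a face with slope $s$ is $(v_--s)/D\in(0,1)$. The \emph{central} face is the one containing $[-1,0]$, and we denote its slope by $s^*$ and its level by $U^*$.

\begin{proposition}
\label{prop:law}
For all $u\in(0,1)$,
\begin{equation}
\label{eq:pivot}
1-u\leq\P(U^*>u)\leq(3-2e^{-\delta})(1-u).
\end{equation}
Given $U^*$, the other levels form a Poisson process with intensity $1/u+O(\delta)$ on $(0,U^*)$ and $1/(1-u)+O(\delta)$ on $(U^*,1)$.
\end{proposition}

\subsection{Number of estimated cut-points}
Let $\widehat K(w)$ be the number of jumps of $\hat f_j$ within distance $w$ of $\mu$. Let $\mathcal H_j$ be the Hausdorff distance between the true and estimated cut-points of feature $j$, which is the criterion used in the simulations of \citet{bussy}.

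\begin{theorem}
\label{thm:count}
If $n\delta^2w\to\infty$ and $n\eta^2w\to0$, then
\[
\frac{\widehat K(w)-\log(n\delta^2w)}{\sqrt{\log(n\delta^2w)}}
\]
converges in law to a standard Gaussian variable. Moreover $1/\mathcal H_j=O_{\P}(n\eta^2)$.
\end{theorem}

In particular $\widehat K_j\to\infty$ in probability for every $\gamma$ allowed by Assumption~\ref{as:tuning}. Suppose that $\delta$ is fixed, $p\leq n^B$ and $\gamma\asymp\epsilon_n$. Taking $w=L^{-26}$ shows that the cluster contains $\log n$ jumps, up to a Gaussian error with variance $\log n$. In addition $\mathcal H_j\geq L^{-26}$ w.h.p., so the raw set of cut-points converges at no polynomial rate.

\subsection{Sizes of the jumps}
The Poisson--Dirichlet law $\PD(\theta)$ is the law of the ranked jumps of a gamma subordinator on $[0,\theta]$, divided by their sum \citep{kingman}.

\begin{theorem}
\label{thm:pd}
Suppose that $\delta\to0$. Let $J_1\geq J_2\geq\cdots$ be the absolute sizes of the jumps of $\hat f_j$ in $\cN$, followed by zeros. Then
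\[
(J_1/\delta,J_2/\delta,\dots)\longrightarrow\PD(2)
\]
in law in $\ell_1$. Moreover $(\hat f_j(\mu)-a)/\delta$ converges in law to the uniform distribution on $[0,1]$.
\end{theorem}

The mean number of parts of $\PD(2)$ in $\dd u$ is $2u^{-1}(1-u)\dd u$. Hence, with limiting probability $2-2\log2\approx0.61$, no estimated jump reaches half the size of the true one. This remains so however large $\delta/\gamma$ is. Theorems~\ref{thm:count} and~\ref{thm:pd} are proved in Appendix~\ref{app:rest}.

\section{Application to cut-point inference}
\label{sec:inference}

\subsection{Practical details}
Take any two points $t_-<\mu<t_+$, possibly data-dependent, that lie in $\cN\setminus\cW$ w.h.p. The filter of \citet{lin} provides them. Indeed, by Lemma~\ref{lem:global} below, w.h.p.\ the inequality $|\hat f_j(x+1/L)-\hat f_j(x-1/L)|>\eta$ holds at $x=\mu$ and fails wherever $\rho_j(x)>2/L$. For a flagged point $x$ near $\mu$, one may use $t_\pm=x\pm3/L$. Empirical ranks can replace the uniform scale here, since the two differ by $O(\epsilon_n)$.

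Put $\hat a=\hat f_j(t_-)$ and $\hat b=\hat f_j(t_+)$. Our estimator is the jump at which the fitted relative risk crosses the logarithmic mean of its two end values:
\[
\hat\mu=\inf\Big\{x\in[t_-,t_+]:\ e^{\hat f_j(x)}\geq\frac{e^{\hat b}-e^{\hat a}}{\hat b-\hat a}\Big\}.
\]
For the interval, fix $\alpha\in(0,1)$ and rescale the fit as
\[
\hat F(x)=\frac{e^{-\hat a}-e^{-\hat f_j(x)}}{e^{-\hat a}-e^{-\hat b}}.
\]
With $x_m$ ranging over the uncensored values in $[t_-,t_+]$, set
\[
\hat I=\Big[\max\Big\{x_m:\hat F(x_m)<\frac\alpha2\Big\},\ \min\Big\{x_m:\hat F(x_m)>1-\frac{\alpha}{6-4e^{\hat a-\hat b}}\Big\}\Big].
\]

\subsection{Estimation results}
Let $\tilde\mu$ maximize the full likelihood over the location of the cut-point in $\cN$, when $a$, $b$, $\lambda_0^\star$ and the rest of $f^\star$ are known.

\begin{theorem}
\label{thm:inference}
\emph{(i)} W.h.p.\ $\hat\mu$ and $\tilde\mu$ lie in the same gap.

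\emph{(ii)} $\liminf\P(\mu\in\hat I)\geq1-\alpha$. If $\delta\to0$, then $\P(\mu\in\hat I)\to1-\alpha$.

\emph{(iii)} The error $|\hat\mu-\mu|$, the length of $\hat I$, and the distance from $\mu$ to the largest jump of $\hat f_j$ in $\cN$ are all $O_{\P}(1/(n\delta^2))$.
\end{theorem}

The proof is in Appendix~\ref{app:rest}. Part (iii) supports the idea of keeping the largest jump, provided that it is applied to the whole cluster. Part (i) reflects the principle that level sets of total-variation minimizers solve two-valued problems \citep{chan}. Part (ii) shows that the discarded jumps measure the uncertainty on the cut-point. No variance, design density or censoring law has to be estimated.

\section{Conclusion}
\label{sec:conclusion}
Near a true cut-point, the binacox returns a monotone staircase with an explicit law. It has logarithmically many steps, their sizes are Poisson--Dirichlet when the true jump is small, and their positions give an oracle estimator and a confidence interval.

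These results are asymptotic, and we have not assessed their accuracy in finite samples. They concern the finest binarization, a bounded number of true cut-points and a deterministic penalty above the noise level. Coarser grids and cross-validated penalties remain open. Also, Theorem~\ref{thm:count} counts only the jumps near a true cut-point, so for the total $\widehat K_j$ it gives only a lower bound.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\subsection{Preliminary results}
\label{app:prelim}

\paragraph{Additional notation.}
Let $P_n$ and $P$ be the empirical and true laws of $(X,Z,\Delta)$. Put $r=\gamma L$ and
\[
H=\Lambda_0^\star(Z)e^{f^\star(X)},\qquad M=\Delta-H,\qquad Y=\ind(Z=\tau).
\]
Then $\E[M|X]=0$. Assumption~\ref{as:model} gives $|f^\star|\leq B$, $|M|\lesssim1$, $v_\pm\asymp1$, $\P(Y=1|X)\gtrsim1$ and $\P(\Delta=1|X)\gtrsim1$. The derivative of $\ell_n$ at $f$ in the direction $h$ is
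\begin{equation}
\label{eq:score}
\dot\ell_n(f)[h]=P_n\big[h(X)\big(\hat\Lambda_f(Z)e^{f(X)}-\Delta\big)\big],\qquad
\hat\Lambda_f(t)=\sum_{i:Z_i\leq t}\frac{\Delta_i}{\sum_{i':Z_{i'}\geq Z_i}e^{f(X_{i'})}}.
\end{equation}

\paragraph{Concentration.}
Let $\psi$ range over $1$, $M$, $Y$ and the functions $Y\ind(X^{k'}>t)$. W.h.p., for all such $\psi$, all $k$ and all intervals $I$,
\begin{equation}
\label{eq:bernstein}
|(P_n-P)\psi\ind(X^k\in I)|\lesssim\epsilon_n(\sqrt{|I|}+\epsilon_n).
\end{equation}
When $t$ and the endpoints of $I$ are multiples of $1/n$, this is Bernstein's inequality with a union bound. Rounding them costs $O(\epsilon_n^2)$, by the case $\psi=1$.

Next, $\hat\Lambda_{f^\star}-\Lambda_0^\star$, stopped when the risk set empties, is a martingale. Its predictable variation is $O(1/n)$ when $P_nY\gtrsim1$. Lenglart's inequality therefore gives $\sup_{t\leq\tau}|\hat\Lambda_{f^\star}-\Lambda_0^\star|(t)\leq\epsilon_n$ w.h.p.

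\paragraph{Blocks.}
\emph{Block} $m$ consists of the subjects whose feature $j$ lies in gap $m$. Its leftmost subject is its only uncensored one. Since $\P(\Delta=1|X)\gtrsim1$, w.h.p.\ all gaps have length $O(L/n)$ and all blocks have $O(L)$ subjects. Hence the set $\cM$ of indices of the gaps contained in $\cW$ has $\gtrsim n/L^4$ elements of each sign. Define
\[
E_i=\Lambda_0^\star(Z_i)e^{\sum_{k\neq j}f_k^\star(X_{i,k})},\qquad
\hat E_i=\hat\Lambda_{\hat f}(Z_i)e^{\sum_{k\neq j}\hat f_k(X_{i,k})},\qquad
\hat V_m=\sum_{i\in\text{block }m}\hat E_i,
\]
and let $\hat S_0=0$ and $\hat S_m-\hat S_{m-1}=\hat V_m$.

\paragraph{One-sided faces.}
We use Theorem~9 of \citet{abramson}, whose Brownian version is due to \citet{groeneboom}. It states that, for a walk $(R_k)_{k\geq0}$ with i.i.d.\ integrable steps having a continuous law, the pairs (length, slope) of the faces of its concave majorant form a Poisson process with intensity $k^{-1}\P(R_k/k\in\dd s)\ind(s>\E R_1)$.

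Call \emph{right faces} those of $(S_m)_{m\geq0}$, and \emph{left faces} those of $(S_m)_{m\leq0}$ with $\zeta$ set to zero. These two Poisson processes and $\zeta$ are independent. The \emph{offset} $y>0$ of a face with slope $s$ is $s-v_+$ on the right and $v_--s$ on the left. Write $t=s/v_\pm$. By Stirling's formula, the intensity of faces with length $k$ and offset $y$ is
\[
\nu_k(y)=\frac{(kt)^{k-1}e^{-kt}}{v_\pm(k-1)!}=\frac{e^{O(1/k)}}{v_\pm t\sqrt{2\pi k}}\,e^{-k(t-1-\log t)}.
\]
For $y\leq\bar y:=D\vee(v_+/2)$ we have $t\asymp1$ and $t-1-\log t\asymp y^2$. Comparing sums with integrals gives, on this range,
\begin{equation}
\label{eq:intensity}
\nu_k(y)\lesssim k^{-1/2},\qquad\sum_k\nu_k(y)=\frac1y+O(1),\qquad\sum_{k\geq y^{-2}}\nu_k(y)\gtrsim\frac1y.
\end{equation}

Let $m_+(y)$ and $m_-(y)$ be the total lengths of the right and left faces with offset at least $y$. For deterministic $y\leq\bar y$,
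\begin{equation}
\label{eq:location}
y^2m_\pm(y)=O_{\P}(1),\qquad\text{and}\qquad\frac1{y^2m_\pm(y)}=O_{\P}(1)\ \text{ if }y\to0.
\end{equation}
Indeed, $\E m_\pm(y)\leq\sum_k\P(|k^{-1}\sum_{l=1}^k\xi_l-1|\geq y/v_\pm)\lesssim y^{-2}$ by Chernoff's bound. For the second claim, fix $q\in(0,1)$. By~\eqref{eq:intensity}, the mean number of faces with offset in $[y,y/q]$ and length at least $q^2y^{-2}$ is $\gtrsim\log(1/q)$.

\paragraph{Proof of Proposition~\ref{prop:law}.}
For $v\in(v_+,v_-)$ put
\[
W_+(v)=\max_{k\geq0}\sum_{l=1}^k(v_+\xi_l-v),\qquad W_-(v)=\max_{k\geq0}\sum_{l=0}^{k-1}(v-v_-\xi_{-l}).
\]
The maximizers of $S_m-vm$ are all negative exactly when $v>s^*$. Thus
\begin{equation}
\label{eq:switch}
\{s^*<v\}=\{W_-(v)>W_+(v)+v_+\zeta\}.
\end{equation}
For $v>s^*$ these maximizers are those of the left walk, and for $v<s^*$ they are those of the right walk. So the non-central faces of $S$ are the left faces with slope above $s^*$ and the right faces with slope below $s^*$. The central face is $[-m_-(v_--s^*),m_+(s^*-v_+)]$.

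Now $W_+(v)$ is the sum of $k(s-v)_+$ over the right faces $(k,s)$, and $W_-(v)$ is the sum of $k(v-s)_+$ over the left faces. By~\eqref{eq:switch}, the event $\{v\leq s^*<v'\}$ is therefore independent of the right faces with slope at most $v$ and the left faces with slope at least $v'$. Apply this on finer and finer partitions of $(v_+,v_-)$. Given $s^*$, the non-central faces then form a Poisson process with the original intensities, and~\eqref{eq:intensity} gives the second assertion.

For~\eqref{eq:pivot}, take $v=v_--uD$. Let $\sigma\in(0,1)$ solve $\sigma=e^{-(1-\sigma)v/v_+}$, and put $\theta=(1-\sigma)/v_+$. The variables $W_+$ and $W_-$ are the stationary waiting times of a D/M/1 and an M/D/1 queue. The classical formulas \citep[Chapter~VIII]{asmussen} give $\P(W_+>x)=\sigma e^{-\theta x}$ for $x\geq0$, $\P(W_-=0)=1-v/v_-=u(1-e^{-\delta})$, and
\[
\E e^{-\theta W_-}=\frac{(v_--v)\theta}{v_-\theta-1+e^{-\theta v}}=\frac{v_--v}{v_--v_+}=u.
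\]
If $\xi$ is an independent standard exponential variable, Laplace transforms show that $W_++v_+\xi$ is exponential with rate $\theta$. Hence $\P(U^*\leq u)\leq\P(W_-\leq W_++v_+\xi)=u$. In the other direction,
\[
\P(U^*>u)\leq\P(W_->W_+)=1-\sigma u-(1-\sigma)u(1-e^{-\delta})=1-u+(1-\sigma)ue^{-\delta}.
\]
Finally $v/v_+=-\log\sigma/(1-\sigma)\geq1+(1-\sigma)/2$, so $1-\sigma\leq2(1-u)(e^\delta-1)$. This proves~\eqref{eq:pivot}. \done

\subsection{Lemmas}
The first lemma controls the global error $h=\hat f-f^\star$. Put $\Omega(h)=\sum_k\int\sqrt{\rho_k}\,|\dd h_k|$.

\begin{lemma}
\label{lem:global}
W.h.p.\ $\TV(h)\leq4B$, $\sum_{k\notin\cA}\|h_k\|_\infty\leq\Omega(h)\lesssim r$, and
\[
|h_k(x)|\lesssim r\,(\rho_k(x)\vee n^{-1})^{-1/2}\ \text{ for all }k,x,\qquad\sup_{t\leq\tau}|\hat\Lambda_{\hat f}-\Lambda_0^\star|(t)\lesssim r.
\]
\end{lemma}

The next two reduce the fit near $\mu$ to the concave majorant of $\hat S$, and compare $\hat S$ with $S$. Write $\hat v_m=e^{-\hat f_j(x_m)}$.

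\begin{lemma}
\label{lem:isotonic}
W.h.p.\ $\hat f_j$ is nondecreasing on $\cW$ and has at most one jump in each gap $m\in\cM$. Moreover, for all $v\in[v_++\eta/2,v_--\eta/2]$, the index $\hat m(v)=\max\{m\in\cM:\hat v_m>v\}$ maximizes $\hat S_m-vm$ over $\cM$.
\end{lemma}

\begin{lemma}
\label{lem:coupling}
A walk~\eqref{eq:walk} can be defined jointly with the data so that, w.h.p., for all $t\geq1$,
\[
\sum_{m\in\cM,\ |m|\leq t}(\hat V_m-V_m)^2\leq\gamma^2L^8t.
\]
\end{lemma}

The last two show that the vertices of $S$ can withstand an error of this size.

\begin{lemma}
\label{lem:repulsion}
Consider a walk with $N\geq2$ i.i.d.\ exponential steps, and let $\varepsilon\in(0,1/2]$. With probability $1-O(\varepsilon\log^2N)$, on every face of its concave majorant, with length $k$ and slope $s$, the first $l$ steps sum to at most $s(l-\varepsilon\sqrt{l\wedge(k-l)})$ for all $0<l<k$.
\end{lemma}

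Give the central face the offset $D$. Let $\cF$ be the set of faces of $S$ with offset at least $\eta_0=\gamma L^8$, and put $N_0=L^{-5}\eta_0^{-2}$.

\begin{lemma}
\label{lem:faces}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] A face in $\cF$ with offset $y$ has length at least $L^{-4}y^{-2}$ and lies in $[-L^2y^{-2},L^2y^{-2}]$.
\item[(b)] The slopes of any two faces in $\cF$ differ by more than $2\gamma L^7$.
\item[(c)] If $[m,m+k]\in\cF$ has slope $s$, then $S_{m+l}-S_m<sl-L^{-3}\sqrt{l\wedge(k-l)}$ for $0<l<k$.
\item[(d)] The faces in $\cF$ cover $[-N_0,N_0]$, and $|S_m-v_\pm m|\leq\gamma L^{11}|m|$ for $\pm m\geq N_0$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exact}}
Work on the events of Lemmas~\ref{lem:isotonic}, \ref{lem:coupling} and~\ref{lem:faces}. Let $m_0<\dots<m_q$ be the vertices of the faces in $\cF$, and let $s_i$ be the slope on $[m_{i-1},m_i]$. By (a), $|m_i|\leq L^2\eta_0^{-2}\leq n/L^{14}$, so all these vertices belong to $\cM$.

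Consider a face in $\cF$ with length $k$ and offset $y$, and let $e_1,\dots,e_k$ be the values of $\hat V-V$ on it. Lemma~\ref{lem:coupling} and (a) give $\|e\|_2\leq\gamma L^5/y\leq L^{-3}$. By the Cauchy--Schwarz inequality and (a),
\[
\Big|\frac1k\sum_{t=1}^ke_t\Big|\leq\frac{\|e\|_2}{\sqrt k}\leq\gamma L^7,\qquad
\Big|\sum_{t=1}^le_t-\frac lk\sum_{t=1}^ke_t\Big|\leq\|e\|_2\sqrt{\frac{l(k-l)}k}\leq L^{-3}\sqrt{l\wedge(k-l)}.
\]
Let $\hat s_i$ be the slope of the chord of $\hat S$ over $[m_{i-1},m_i]$. The first bound gives $|\hat s_i-s_i|\leq\gamma L^7$, so the $\hat s_i$ are strictly decreasing by (b). The second bound and (c) show that $\hat S$ stays strictly below these chords. Hence the concave majorant of $\hat S$ on $[m_0,m_q]$ has exactly the vertices $m_0,\dots,m_q$.

Let $v\in[v_++\eta/2,v_--\eta/2]$. For $m\in\cM$ with $|m|\geq N_0$, Lemma~\ref{lem:coupling} and (d) give
\[
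\hat S_m-vm\leq(\gamma L^4+\gamma L^{11}-\eta/2)|m|<0=\hat S_0.
\]
By Lemma~\ref{lem:isotonic}, $\hat m(v)$ is therefore a maximizer of $\hat S_m-vm$ on $[m_0,m_q]$. If $s_i\in[v_++\eta,v_--\eta]$, it follows that $\hat m(v)=m_{i-1}$ for $v$ slightly above $\hat s_i$, and $\hat m(v)=m_i$ for $v$ slightly below. Since $\hat v_m$ is nonincreasing on $\cM$, it equals $\hat s_i$ exactly when $m_{i-1}<m\leq m_i$. Each gap has at most one jump, and the theorem follows. \done

\subsection{Proofs of the lemmas}

\subsubsection{Proof of Lemma~\ref{lem:global}}
We adapt the interpolation technique of \citet{dalalyan} and \citet{ortelli}. Put $\|h\|^2=\sum_k\int_0^1h_k^2$ and $\Phi(h)=\|h\|+\Omega(h)+\epsilon_n\TV(h)$. Since $h_k$ is centred, $\|h_k\|_\infty\leq\TV(h_k)$. Therefore $\sum_{k\notin\cA}\|h_k\|_\infty\leq\Omega(h)$ and $\Phi(h)\leq3\TV(h)$.

\emph{Step 1.} On a constant piece $I$ of $f_k^\star$, with midpoint $o_I$, write
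\[
h_k\ind_I=h_k(o_I)\ind_I+\sum_u\pm\,\dd h_k(\{u\})\ind_{I_u}.
\]
Here $u$ runs over the jumps interior to $I$, and $I_u$ joins $u$ to the nearer end of $I$. We have $|I_u|\leq\rho_k(u)$, and $\rho_k\leq2B\rho_k(u)$ on $I_u$. On the middle half of $I$, $\rho_k\geq1/(4B)$, so $h_k$ oscillates there by $O(\Omega(h))$. Hence $|h_k(o_I)|\lesssim\|h\|+\Omega(h)$. There are at most $2B$ pieces with $k\in\cA$, so the sum of $|h_k(o_I)|$ over all $k$ and $I$ is also $\lesssim\|h\|+\Omega(h)$. Applying~\eqref{eq:bernstein} term by term gives the first two of the bounds
\begin{equation}
\label{eq:three}
|(P_n-P)\psi h|\lesssim\epsilon_n\Phi(h),\qquad P_n|h|\lesssim\Phi(h),\qquad|h_k(x)|\lesssim\Phi(h)\rho_k(x)^{-1/2},
\end{equation}
and the third follows directly from the decomposition.

\emph{Step 2.} By~\eqref{eq:score}, \eqref{eq:three} and the bound on $\hat\Lambda_{f^\star}$,
\[
|\dot\ell_n(f^\star)[h]|\lesssim|P_nMh|+\epsilon_nP_n|h|\lesssim\epsilon_n\Phi(h).
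\]
Some candidate in~\eqref{eq:binacox} agrees with $f^\star$ at the retained subjects and has no larger total variation. Therefore
\begin{equation}
\label{eq:basic}
\mathcal D+\gamma\{\TV(\hat f)-\TV(f^\star)\}\lesssim\epsilon_n\Phi(h),
\end{equation}
where $\mathcal D=\ell_n(\hat f)-\ell_n(f^\star)-\dot\ell_n(f^\star)[h]\geq0$. For $c_B$ large this implies $\TV(h)-2B\leq\TV(h)/2$. So $\|h\|_\infty\leq\TV(h)\leq4B$.

\emph{Step 3.} The second derivative of $t\mapsto\ell_n(f^\star+th)$ is $1/n$ times a sum, over the failures, of weighted variances of $h$ on the risk sets. For $t\in[0,1]$, a subject with $Y=1$ has weight $\gtrsim1/n$ in each of them. Since $P_n\Delta\gtrsim1$ w.h.p.,
\[
\mathcal D\gtrsim\min_{|\kappa|\leq4B}P_nY(h-\kappa)^2.
\]
Assumption~\ref{as:design} gives $PY(h-\kappa)^2\gtrsim\|h\|^2+\kappa^2$. The function $h-2\kappa$ is a combination of $1$ and indicators $\ind(X^{k'}>t)$, with coefficients of total size $O(1)$. So~\eqref{eq:three} gives $|(P_n-P)Y(h-2\kappa)h|\lesssim\epsilon_n\Phi(h)$. The remaining term $\kappa^2(P_n-P)Y$ is $O(\epsilon_n\kappa^2)$. We conclude that $\|h\|^2\lesssim\mathcal D+\epsilon_n\Phi(h)$.

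\emph{Step 4.} Define
\[
q_k(x)=\pm\Big(1-\sqrt{8B}\,\big(\sqrt{\rho_k(x)+1/n}-\sqrt{1/n}\big)\Big)_+,
\]
with the sign of the nearest true jump. It vanishes where $\rho_k\geq1/(2B)$, so it is continuous, zero at $0$ and $1$, and identically zero for $k\notin\cA$. It satisfies $\int(q_k')^2\lesssim L$, $\int q_k\dd f_k^\star=\TV(f_k^\star)$ and $1-|q_k|\geq\sqrt{\rho_k}-n^{-1/2}$. As $\rho_k$ vanishes at the true cut-points, integration by parts gives
\begin{align*}
\TV(\hat f)-\TV(f^\star)&\geq\sum_k\int q_k\dd h_k+\sum_k\int(1-|q_k|)|\dd\hat f_k|\\
&\geq\Omega(h)-O\big(\sqrt L\,\|h\|+n^{-1/2}\big).
\end{align*}
Insert this and Step~3 in~\eqref{eq:basic}. For $c_B$ large we get $\|h\|^2+\gamma\Omega(h)\lesssim\gamma\sqrt L\,\|h\|+\gamma^2$, and hence $\Phi(h)\lesssim r$.

The pointwise bound follows from~\eqref{eq:three} and $|h_k|\leq4B\lesssim r\sqrt n$. Finally, the denominators in $\hat\Lambda_{\hat f}$ and $\hat\Lambda_{f^\star}$ are $\gtrsim n$ and differ by $O(nP_n|h|)=O(nr)$. This gives the last bound. \done

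\subsubsection{Proof of Lemma~\ref{lem:isotonic}}
Put $\hat H_i=\hat E_ie^{\hat f_j(X_{i,j})}$ and $z(u)=\sum_{i:X_{i,j}\leq u}(\hat H_i-\Delta_i)$. Subjects who are not retained contribute zero. Perturb $\hat f_j$ by multiples of $\ind(x\leq u)$, with $u$ a bin endpoint. By~\eqref{eq:score}, optimality implies that $|z|\leq n\gamma$, that $z=n\gamma$ at upward jumps, and that $z=-n\gamma$ at downward jumps.

Let $G_i=1+\sum_{k\in\cA\setminus\{j\}}(\rho_k(X_{i,k})\vee n^{-1})^{-1/2}$. For $X_{i,j}\in\cW$, Lemma~\ref{lem:global} and Assumption~\ref{as:local} give
\begin{equation}
\label{eq:G}
|\hat E_i-E_i|\lesssim rG_i,\qquad\E[G_i|X_{i,j}]\lesssim1,\qquad\E[G_i^2|X_{i,j}]\lesssim L,
\end{equation}
and also $|\hat H_i-H_i|\lesssim r(G_i+\rho_j(X_{i,j})^{-1/2})$. By Markov's inequality, the sum of $|\hat H_i-H_i|$ over $\cW$ is $O_{\P}(nrL^{-3/2})=o_{\P}(n\gamma)$. By~\eqref{eq:bernstein}, the sums of $M_i$ over subintervals of $\cW$ are uniformly $o(n\gamma)$. So $z$ oscillates by less than $2n\gamma$ on $\cW$, and all jumps in $\cW$ have the same sign. Lemma~\ref{lem:global} also gives
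\begin{equation}
\label{eq:edge}
|h_j(x)|\lesssim\gamma L^{5/2}=o(\eta)\qquad\text{for }x\in\cN\text{ with }|x-\mu|\geq L^{-3}/2.
\end{equation}
Hence this sign is positive. Moreover $\hat m(v)$ exists and is not the last index of $\cM$.

At an upward jump $z$ is maximal, so the next retained subject has $0<\hat H_i\leq\Delta_i$ and is uncensored. Thus a jump in gap $m$ can only come after the last retained subject of block $m$. Let $z_m$ be the value of $z$ at the end of that block. Then $z_m-z_{m-1}=\hat V_m/\hat v_m-1$, and $z_{\hat m}=n\gamma$ for $\hat m=\hat m(v)$. For $m'<\hat m<m$ in $\cM$,
\[
\sum_{\hat m<l\leq m}\Big(\frac{\hat V_l}v-1\Big)\leq z_m-z_{\hat m}\leq0\leq z_{\hat m}-z_{m'}\leq\sum_{m'<l\leq\hat m}\Big(\frac{\hat V_l}v-1\Big).
\]
So $\hat m$ maximizes $\hat S_m-vm$. \done

\subsubsection{Proof of Lemma~\ref{lem:coupling}}
Condition on $(X_{i,j})_{i\leq n}$. The pairs $(H_i,\Delta_i)$ are independent. Each has the law of $(\chi\wedge c,\ind(\chi\leq c))$, where $\chi$ is standard exponential and independent of $c=\Lambda_0^\star(C_i)e^{f^\star(X_i)}$. List the subjects of $\cW$ on each side, moving away from $\mu$, and extend each list by independent pairs with the law of its last member. By lack of memory, the sum of the $H_i$ up to and including the first failure in such a list is standard exponential. This is the classical total-time-on-test property \citep{barlow}.

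\emph{Step 1.} On the left, each block ends with its failure when read away from $\mu$. The successive sums $\xi_0,\xi_{-1},\dots$ are therefore i.i.d.\ standard exponential.

\emph{Step 2.} On the right, each block begins with its failure. Number the subjects $1,2,\dots$, let $Q_i$ be the law of $(H_i,\Delta_i)$, and let $i_m$ be the $m$th uncensored subject. Put $\zeta=\sum_{i<i_1}H_i$, which is dominated by a standard exponential variable, and $\xi_m'=\sum_{i_m\leq i<i_{m+1}}H_i$.

Condition on $i_m=i$ and on the subjects before $i$. If all later subjects had law $Q_i$, then $\xi_m'$ would be the sum over one failure and an independent run of censored subjects. Reversing their order shows that this sum is standard exponential. Now couple the later subjects, one at a time, with draws from $Q_i$ until the next failure. Let $c_0\gtrsim1$ be a lower bound on the failure probabilities. The conditional law of $\xi_m'$ is then within total-variation distance
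\[
\beta_i=\sum_{t\geq1}(1-c_0)^{t-1}\|Q_{i+t}-Q_i\|
\]
of the standard exponential law. By Assumption~\ref{as:local},
\[
\sum_m\beta_{i_m}\leq\sum_i\beta_i\lesssim\sum_i\|Q_{i+1}-Q_i\|\leq BL^{-3}.
\]
Successive maximal couplings give i.i.d.\ standard exponential variables $\xi_1,\xi_2,\dots$, independent of $\zeta$ and of the left side, with $\xi_m=\xi_m'$ for all $m\geq1$ with probability $1-O(L^{-3})$. The conditional law of $(\xi_m)_{m\in\mathbb Z}$ does not depend on $(X_{i,j})_i$ or $\zeta$, so~\eqref{eq:walk} has the required law unconditionally. Since $E_i=v_\pm H_i$ on the two sides of $\mu$, w.h.p.\ $V_m=\sum_{i\in\text{block }m}E_i$ for all $m\in\cM$.

\emph{Step 3.} Apply Markov's inequality and~\eqref{eq:G} at the $O(L)$ dyadic values of $l$. W.h.p., for all $l$, the sum of $G_i^2$ over the first $l$ subjects of $\cW$ on either side is $O(lL^3)$. The blocks with $|m|\leq t$ contain $O(tL)$ subjects, and $O(L)$ each. By the Cauchy--Schwarz inequality, the sum in the lemma is $\lesssim L\cdot r^2\cdot tL\cdot L^3=\gamma^2L^7t$. \done

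\subsubsection{Proof of Lemma~\ref{lem:repulsion}}
The joint density of the partial sums depends only on the last one. Condition on the majorant, and take a face with length $k\geq2$ and slope $s$. Its interior partial sums, divided by $s$, are then distributed as the order statistics of independent uniform variables $U_1,\dots,U_{k-1}$ on $[0,k]$, conditioned on $\mathcal B=\{U_{(l)}<l\text{ for all }l\}$. By the cycle lemma, $\P(\mathcal B)=1/k$ \citep[Lemma~2]{abramson}.

Let $g$ interpolate $l\mapsto\sqrt{l\wedge(k-l)}$ linearly on $[0,k]$. Then $|g'|\leq1$, $\int g'=0$ and $\int g'^2\lesssim\log k$. The map $\phi(x)=x-\varepsilon g(x)$ is an increasing bijection of $[0,k]$, and $\log\phi'\geq-\varepsilon(g'+g'^2)$. Put $F=\sum_i(g'+g'^2)(U_i)$. A change of variables and Jensen's inequality give
\[
\P\big(U_{(l)}<\phi(l)\text{ for all }l\,\big|\,\mathcal B\big)=\E\Big[\prod_i\phi'(U_i)\,\Big|\,\mathcal B\Big]\geq\exp\big(-\varepsilon\E[F|\mathcal B]\big).
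\]
Since $e^x\leq1+x+2x^2$ for $|x|\leq2$, Jensen's inequality also gives
\[
\E[F|\mathcal B]\leq\log(k\E e^F)\leq\log k+(k-1)\log\Big(1+\frac9k\int g'^2\Big)\lesssim\log k.
\]
Each face thus violates the claim with conditional probability $O(\varepsilon\log N)$. By Sparre Andersen's theorem, the mean number of faces is $\sum_{k\leq N}1/k$ \citep[equation~(1)]{abramson}. A union bound completes the proof. \done

\subsubsection{Proof of Lemma~\ref{lem:faces}}
\emph{Parts (a) and (d).} By~\eqref{eq:pivot}, w.h.p.\ $s^*$ is at distance at least $D/\sqrt L$ from both $v_+$ and $v_-$. By the law of the iterated logarithm,
\[
\sup_{\pm m\geq1}\frac{|S_m-v_\pm m|}{\sqrt{|m|\log\log(|m|+16)}}=O_{\P}(1).
\]
Hence w.h.p., for all $y\in[1/n,\bar y]$,
\begin{equation}
\label{eq:lil}
|S_m-v_\pm m|<y|m|\qquad\text{whenever }\pm m\geq Ly^{-2}.
\end{equation}
The choice $y=\gamma L^{11}$ gives the second claim in (d). The endpoints of a face with slope $s$ satisfy $S_m\geq sm$. By~\eqref{eq:lil} they lie in $[-L(v_--s)^{-2},L(s-v_+)^{-2}]$, which gives the inclusion in (a).

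By~\eqref{eq:intensity}, the mean number of one-sided faces with offset $y\in[1/n,\bar y]$ and length below $L^{-3}y^{-2}$ is $\lesssim L^{-3/2}\int_{1/n}^{\bar y}\dd y/y\to0$. So w.h.p.\ there is none, which proves the length bound for non-central faces. For the central face the bound is trivial if $D\geq L^{-2}$. Otherwise there is w.h.p.\ a left face with offset in $(D,D\sqrt L)$. It has length at least $L^{-4}D^{-2}$, and it lies inside the central face because its slope is below $v_+$. Similarly, w.h.p.\ each side has a face with offset in $(\eta_0,\eta_0\sqrt L)$. These two faces belong to $\cF$ and have length at least $N_0$, which completes (d).

\emph{Part (b).} Condition on $s^*$ and use Proposition~\ref{prop:law}. The mean number of pairs on the same side that violate (b) is $\lesssim\gamma L^7\int_{\eta_0}^\infty y^{-2}\dd y=1/L$. The mean number of other slopes in $\cF$ within $2\gamma L^7$ of $s^*$ is $\lesssim\gamma L^7/\eta_0=1/L$. Slopes on opposite sides are separated by $s^*$.

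\emph{Part (c).} By (a), the non-central faces in $\cF$ are faces of the one-sided walks stopped after $n$ steps. Their slopes exceed $v_+$, so Lemma~\ref{lem:repulsion} with $\varepsilon=2L^{-3}/v_+$ gives (c) for them with probability $1-O(1/L)$.

For the central face, fix $t>0$ and let $N=\lceil t/D^2\rceil$. By~\eqref{eq:pivot} and~\eqref{eq:location}, the event that this face lies in $[-N,N]$ and $\zeta\leq t$ has probability close to one, uniformly in $n$, when $t$ is large. On that event it is also a face of $S$ restricted to $[-N,N]$. Given $\zeta\leq t$, the vector $(V_m)_{-N<m\leq N}$ has a density with respect to the law of i.i.d.\ exponential variables with mean $v_-$. Direct integration bounds the second moment of this density by $e^t(1-D^2/v_-^2)^{-N}$, which is bounded in terms of $t$ and $B$. By the Cauchy--Schwarz inequality, the exceptional event of Lemma~\ref{lem:repulsion} on $[-N,N]$ still has conditional probability tending to zero. Let $n\to\infty$ and then $t\to\infty$. \done

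\section{Proofs of Theorems~\ref{thm:count}, \ref{thm:pd} and~\ref{thm:inference}}
\label{app:rest}

\paragraph{Proof of Theorem~\ref{thm:count}.}
For $\eta\leq y=o(D)$, let $\Pi(y)$ be the number of non-central faces of $S$ with offset at least $y$. By~\eqref{eq:pivot} and Theorem~\ref{thm:exact}, w.h.p.\ the gaps $-m_-(y),\dots,m_+(y)$ contain exactly $\Pi(y)+2$ jumps. By Proposition~\ref{prop:law}, given $U^*$, the variable $\Pi(y)$ is Poisson, and w.h.p.\ its mean is
\[
\log\frac{U^*D}y+\log\frac{(1-U^*)D}y+O(1)=2\log\frac\delta y+O_{\P}(1).
\]
Put $y_0=(nw)^{-1/2}$ and $\lambda=\log(n\delta^2w)=2\log(\delta/y_0)$. Let $t_n\to\infty$ so slowly that $y_0/t_n\geq\eta$, $t_ny_0=o(D)$ and $\log t_n=o(\sqrt\lambda)$. W.h.p.\ there are $\asymp nw=y_0^{-2}$ uncensored values within distance $w$ on each side of $\mu$. So~\eqref{eq:location} gives, w.h.p.,
\[
\Pi(t_ny_0)+2\leq\widehat K(w)\leq\Pi(y_0/t_n)+2.
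\]
Both Poisson means are $\lambda+o_{\P}(\sqrt\lambda)$, and $\lambda\to\infty$. Both bounds therefore satisfy the stated central limit theorem, and so does $\widehat K(w)$.

Finally, w.h.p.\ there is a jump in gap $m_+(\eta)$, and its nearest true cut-point is $\mu$. For $q>0$, the mean number of subjects in $(\mu,\mu+q/(n\eta^2)]$ is $q/\eta^2$. By Markov's inequality and~\eqref{eq:location}, the probability that this interval reaches gap $m_+(\eta)$ tends to zero as $n\to\infty$ and then $q\to0$. This proves the bound on $\mathcal H_j$. \done

\paragraph{Proof of Theorem~\ref{thm:pd}.}
Let $U$ be uniform on $[0,1]$. Let $\mathcal Z$ consist of $U$ and, given $U$, a Poisson process with intensity $1/u$ on $(0,U)$ and $1/(1-u)$ on $(U,1)$. A Poisson process with intensity $1/u$ cuts $(0,1)$ by uniform stick-breaking, and the ranked pieces have law $\PD(1)$. So $\mathcal Z$ cuts $[0,1]$ into the parts of $UR$ and $(1-U)R'$, where $R$ and $R'$ have law $\PD(1)$ and $U,R,R'$ are independent.

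Now split a gamma subordinator on $[0,2]$ at time $1$. The two increments are independent exponential variables, and they are independent of the normalized jumps on the two halves. The share of the first half is therefore uniform, and we obtain the same decomposition. Hence the ranked spacings of $\mathcal Z$ have law $\PD(2)$.

Fix $t\in(0,1/2)$. By Proposition~\ref{prop:law}, the levels in $[t,1-t]$ converge in law, as a finite point set, to $\mathcal Z\cap[t,1-t]$. By Theorem~\ref{thm:exact}, on the piece corresponding to such a level $u$,
\begin{equation}
\label{eq:level}
(\hat f_j-a)/\delta=u+O(\delta+\gamma L^7/\delta)=u+o(1).
\end{equation}
So each spacing between consecutive levels in $[t,1-t]$ is, up to $o(1)$, a single jump divided by $\delta$. When $t$ is small, these spacings sum to nearly $1$ with probability close to one.

The total variation of $\hat f_j$ on $\cN$ is $\delta+o(\delta)$ w.h.p. On $\cW$ this follows from monotonicity and~\eqref{eq:edge}, and the contribution of $\cN\setminus\cW$ is at most $L^{3/2}\Omega(h)=o(\delta)$. The remaining jumps thus have a small total. Ranking is a contraction in $\ell_1$, so letting $t\to0$ proves the first claim.

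Since $D\to0$, \eqref{eq:intensity} shows that w.h.p.\ some right face has offset above $D$. The central face then contains $[-1,1]$, and so
\begin{equation}
\label{eq:flat}
\hat f_j(x_0)=\hat f_j(\mu)=\hat f_j(x_1)\quad\text{w.h.p.}
\end{equation}
The second claim follows from~\eqref{eq:level} and~\eqref{eq:pivot}. \done

\paragraph{Proof of Theorem~\ref{thm:inference}.}
By~\eqref{eq:edge}, w.h.p.\ $|\hat a-a|+|\hat b-b|=o(\eta)$. So $\hat F$ is nondecreasing on $\cW$. In $\cN\setminus\cW$, it is $o(1)$ on the left and $1+o(1)$ on the right. On each piece described by Theorem~\ref{thm:exact}, it equals the level of the face up to $o(1)$. W.h.p.\ each side has a face with offset in $[\eta,\sqrt{\eta D}]$. Hence, for fixed $t>0$, that theorem describes every jump of $\hat F$ across a value in $[t,1-t]$.

\emph{Part (iii).} Such a jump lies in one of the gaps $-m_-(tD/2),\dots,m_+(tD/2)$. For deterministic $m$ we have $x_m-\mu=O_{\P}((|m|+1)/n)$, since $\P(\Delta=1|X)\gtrsim1$. By~\eqref{eq:location}, all these gaps are within $O_{\P}(1/(n\delta^2))$ of $\mu$. This bounds the length of $\hat I$.

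Put $v_0=\delta/(e^b-e^a)=(\int_0^1e^{a+x\delta}\dd x)^{-1}$. Then $v_0-v_+\asymp v_--v_0\asymp D$, and $\hat\mu$ is the point where $e^{-\hat f_j}$ crosses $v_0+o(\eta)$. So the bound applies to $\hat\mu$. Lastly, only $O_{\P}(1)$ levels lie in $[1/3,2/3]$. For small $t$, the largest jump therefore crosses a value in $[t,1-t]$ with probability close to one.

\emph{Part (i).} We first show that w.h.p.\ no slope lies within $\eta$ of $v_0$. For the non-central faces the probability is $O(\eta/D)$, by~\eqref{eq:intensity}. For the central face we argue along subsequences. If $\delta\to0$, the claim follows from~\eqref{eq:pivot}. If $\delta$ is bounded below, the endpoints of this face are $O_{\P}(1)$. For each fixed pair $m<0\leq m'$, the average of $V_{m+1},\dots,V_{m'}$ has a bounded density, and the claim follows because $\eta\to0$. By Theorem~\ref{thm:exact}, $\hat\mu$ thus lies w.h.p.\ in gap $m^\circ$, where $m^\circ$ is the unique maximizer of $S_m-v_0m$.

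Up to an increasing affine map, the oracle log-likelihood at $u\in\cN$ is
\[
\Psi(u)=\sum_{i:X_{i,j}\in\cN,\ X_{i,j}\leq u}(E_i-v_0\Delta_i).
\]
On the two sides of $\mu$ we have $E_i=v_\pm(\Delta_i-M_i)$. If $|u-\mu|\geq L^{-3}/2$, there are $\gtrsim n/L^4$ failures between $u$ and $\mu$. Their contribution to $\Psi(\mu)-\Psi(u)$ is $\gtrsim\delta n/L^4$, while that of the $M_i$ is $O(n\epsilon_n)$ by~\eqref{eq:bernstein}. So $\Psi(u)<\Psi(\mu)$, and $\tilde\mu$ lies in a gap $m\in\cM$. Since $E_i\geq0$, Step~2 of the proof of Lemma~\ref{lem:coupling} shows that the maximum of $\Psi$ on gap $m$ is $S_m-v_0m$ plus a constant. Hence $\tilde\mu$ also lies in gap $m^\circ$.

\emph{Part (ii).} W.h.p., $\mu$ lies to the left of $\hat I$ exactly when $\hat F(x_1)<\alpha/2$, and to its right exactly when $\hat F(x_0)>1-\alpha/(6-4e^{\hat a-\hat b})$. Moreover $\hat F(x_1)\geq\hat F(x_0)=U^*+o_{\P}(1)$. By~\eqref{eq:pivot},
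\[
\P(\mu\notin\hat I)\leq\frac\alpha2+(3-2e^{-\delta})\frac{\alpha}{6-4e^{-\delta}}+o(1)=\alpha+o(1).
\]
If $\delta\to0$, then $U^*$ is asymptotically uniform and~\eqref{eq:flat} holds. Each of the two errors then has limiting probability $\alpha/2$. \done

\end{appendices}

\end{document}
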